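\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{Claim}

\newcommand{\M}{\mathcal{M}}
\newcommand{\tM}{\tilde{\mathcal{M}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\MS}{MetaMSN$^*$}

\title{A Short Proof for a Corrected Meta-mechanism\\ for Auctions over Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The meta-mechanism MetaMSN of Fang, Zhang, Liu and Khoussainov turns a classical auction into an auction over a social network. Their main theorem states that, for non-sensitive classical auctions, it preserves incentive compatibility (IC), individual rationality (IR) and non-deficiency (ND). We show that this statement is false: IC fails with three buyers and two items, and ND can fail when the classical auction pays subsidies. We then amend two rules of MetaMSN and prove all three conclusions for the amended algorithm, under the original hypotheses and for arbitrary valuations. The proof is a single comparison of two runs. For single-minded buyers with public bundles, only the payments change. In that scenario, if the classical auction is non-sensitive, IC and IR and has non-negative payments, we also determine exactly when the unamended MetaMSN is IC. This recovers the original theorem for the second-price and $(m+1)$-th price auctions.
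\end{abstract}

\section{Introduction}

In an auction over a social network, the seller reaches most buyers only through invitations from other buyers. An invitation brings in a competitor, so a mechanism has to make both inviting and truthful bidding safe. This is usually arranged separately for each auction scenario. Fang, Zhang, Liu and Khoussainov~\cite{meta} proposed a uniform method, MetaMSN, which explores the network while repeatedly running a given classical mechanism $\tM$. Their main theorem~\cite[Theorem~1]{meta} says that if $\tM$ is \emph{non-sensitive}, then each of IC, IR and ND passes from $\tM$ to the resulting mechanism.

This paper asks how simply that theorem can be proved. \textbf{As stated it cannot be proved, because it is false.} The published argument compares a buyer's utilities within one iteration. It misses that a buyer may accept a bad price now in order to be served at a better one later. Once the algorithm rules this out, a short proof is available.

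\paragraph{Contributions.}
(1) We refute the IC and ND parts of the published theorem (Proposition~\ref{prop:false}).
(2) We define \MS, in which a buyer's tentative bundle cannot change and her price cannot fall. It is always IR and ND, and it is IC whenever $\tM$ is IC and non-sensitive (Theorem~\ref{thm:main}). So the full statement holds for the amended algorithm, with no added hypothesis. The argument in~\cite{meta} treats false bids in three cases and hidden neighbours in two more. Ours treats all deviations at once and needs no lemma.
(3) For single-minded buyers with public bundles, the two algorithms allocate identically. If moreover $\tM$ is non-sensitive, IC and IR and has non-negative payments, then MetaMSN is IC exactly when it coincides with \MS\ (Theorem~\ref{thm:exact}).
(4) For general valuations, no change of payments alone can rescue MetaMSN (Proposition~\ref{prop:general}).

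\paragraph{Related work.}
Auctions over social networks begin with Li et al.~\cite{idm}. The exploration scheme comes from the multi-unit mechanism MUDAN~\cite{mudan} and was made generic in~\cite{meta}. A different combinatorial framework is given in~\cite{dcaf}. Guo et al.~\cite{guo} show that allocation rules that are monotone in both bids and invitations are implemented by critical-bid payments. They also observe that the single-minded mechanism LOS-SN of~\cite{meta} has such an allocation rule. This anticipates, for LOS-SN, the existence of the corrected payments in Section~\ref{sec:single}. To our knowledge, the failure of the payments of~\cite{meta} has not been recorded.

Our ingredients are classical. Charging the larger of two prices is how Aggarwal and Hartline~\cite{knapsack} compose truthful auctions, and their composability condition is essentially non-sensitivity, a form of non-bossiness~\cite{bossy}. Prices that move in one direction also underlie deferred-acceptance auctions~\cite{clock}. Threshold payments go back to Myerson~\cite{myerson}, and inequality~\eqref{eq:wmon} below is weak monotonicity~\cite{wmon}. Our first counterexample uses the familiar fact that, with complementary items, an extra bidder can lower VCG prices~\cite{lovely}.

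\section{Preliminaries}

We use the model of~\cite{meta}. A seller $s$ faces a finite set $B$ of buyers. Her supply $x^0$ and all bundles are vectors of non-negative integers, with identical items sharing a coordinate. Buyer $i$ has a set $r_i\subseteq B$ of neighbours and a valuation $v_i$ from a domain $V_i$ of non-negative functions on bundles, with $v_i(\zero)=0$. The seller's neighbours form the set $r_s$. Buyer $i$ reports some $v_i'\in V_i$ and $r_i'\subseteq r_i$. A mechanism deterministically assigns bundles, within the supply, and payments. A buyer who receives $y$ and pays $p$ has utility $v_i(y)-p$. She \emph{wins} if $y\ne\zero$ and \emph{loses} otherwise. A mechanism is
\begin{enumerate}
\item \emph{IC} if the report $(v_i,r_i)$ maximises the utility of $i$, whatever the others report;
\item \emph{IR} if this report always gives $i$ non-negative utility;
\item \emph{ND} if the payments always have a non-negative sum.
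\end{enumerate}

\paragraph{The classical model.}
A classical mechanism $\tM$ receives valuations only. MetaMSN runs it on varying sets of buyers and varying supplies. So $\tM$ is defined for all of these, and its properties are required for all of these.

\begin{definition}[\cite{meta}]
$\tM$ is \emph{non-sensitive} if a winner who changes her report and still wins leaves the bundle of every buyer, including her own, unchanged.
\end{definition}

Buyers are \emph{single-minded} if each $i$ has a public bundle $y_i\neq\zero$, receives either $y_i$ or nothing, and reports just a bid $v_i(y_i)\in[0,\infty)$. This covers single-unit auctions and multi-unit auctions with unit demand. The following auctions for such buyers are well known to be IC and IR, with non-negative payments. Ties are broken by a fixed order, on sets of buyers in (2) and on buyers otherwise.

\smallskip\noindent\textbf{(1) The $(m+1)$-th price auction.} With $m$ identical items, the top $m$ bidders win one item each. They pay the $(m+1)$-th highest bid, or $0$ if there is none. The case $m=1$ is the second-price auction. Reordering the top $m$ bidders changes no bundle, so the auction is non-sensitive.

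\smallskip\noindent\textbf{(2) VCG.} A feasible set of buyers with the largest total bid wins, and each winner pays the loss that her presence causes the others. A change in the bid of $i$ shifts the totals of all sets containing $i$ equally, so VCG is non-sensitive.

\smallskip\noindent\textbf{(3) LOS~\cite{los}.} Buyers are scanned in decreasing order of bid per item and served if their bundle is still available. A winner pays the infimum of her winning bids.\footnote{This is the original payment rule. The description in~\cite{meta} takes the price from the next buyer in the order. With that rule even the classical auction is not IC: of two buyers who want different items, the higher bidder gains by dropping to last place.} A winner's bundle fits together with those of all buyers served before her. Moving her forward therefore changes no decision, so LOS is non-sensitive.

\section{A Corrected Meta-Mechanism}

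\subsection{MetaMSN: A Recap}

Algorithm~\ref{alg} keeps the unsold supply $x$, the set $A$ of explored buyers, and a partition of $A$ into selected buyers $W$, exhausted buyers $E$ and potential winners $P$. It repeatedly performs the following step.
\begin{quote}
\textsc{Call}: run $\tM$ on the buyers $A\setminus W$ with supply $x$, add the losers to $E$, and set $P\gets A\setminus(W\cup E)$.
\end{quote}
The buyers in $A\setminus W$ \emph{take part} in the call. Its outcome is only tentative.

\begin{algorithm}[h]
\caption{MetaMSN}\label{alg}
\begin{algorithmic}[1]
\State $A\gets r_s$, \ $W\gets\emptyset$, \ $E\gets\emptyset$, \ $x\gets x^0$; \ \textsc{Call}
\While{$P\ne\emptyset$ and $x\ne\zero$}
  \While{$W\cup E$ contains an unmarked buyer $j$}
    \State mark $j$; \ $A\gets A\cup r_j'$; \ \textsc{Call}\label{ln:explore}
  \EndWhile
  \If{$P\neq\emptyset$}
    \State select $i\in P$ with the largest priority $|r_i'|$ and move her from $P$ to $W$\label{ln:select}
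    \State give $i$ her bundle from the latest call and subtract it from $x$
    \State charge $i$ her payment from the latest call\label{ln:pay}
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

The choice of $j$ and ties in priority follow a fixed order on $B$. Buyers who are never selected get nothing and pay nothing. Exhaustion is permanent, as the text of~\cite{meta} stipulates. The pseudocode there does not enforce this, but the difference does not affect Proposition~\ref{prop:false}, Corollary~\ref{cor}(i) or Proposition~\ref{prop:general}, where no loser of a call ever wins a later call.

\begin{claim}[{\cite[Theorem~1]{meta}}]
Let $\tM$ be non-sensitive. For each of the properties IC, IR and ND, if $\tM$ has the property, then so does MetaMSN applied to $\tM$.
\end{claim}

The IR part is true, since a selected buyer receives an outcome of $\tM$ and all others have utility $0$. The other two parts are not.

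\begin{proposition}\label{prop:false}
(i) For single-minded buyers, MetaMSN applied to VCG or to LOS is not IC.
(ii) There is a non-sensitive, IC, IR and ND mechanism for which MetaMSN is not ND.
\end{proposition}

\begin{proof}
(i) There are two items $\alpha,\beta$, the seller's neighbours are $r_s=\{a,b\}$, and the buyers are as follows.
\[
\begin{array}{c|ccc}
 & a & b & c\\\hline
\text{bundle} & \{\alpha\} & \{\alpha,\beta\} & \{\beta\}\\
\text{value} & 1 & 4 & 6\\
\text{neighbours} & \emptyset & \{c\} & \emptyset
\end{array}
\]
VCG and LOS have the same winners in every call below. If $a$ is truthful, $b$ wins the first call. Exhausting $a$ brings in nobody, so $b$ takes both items and $a$ has utility $0$.

Suppose $a$ bids $5$ instead. She wins the first call, $b$ is exhausted, and $c$ joins. Now $a$ and $c$ win. Since $c$ alone defeats $b$, any positive bid of $a$ would win, and her price is $0$. If $c$ is selected first, then $\beta$ is gone, $b$ cannot be served, and the price of $a$ is again $0$. So $a$ obtains $\alpha$ for free and has utility $1$.

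(ii) Let $a$ want $\alpha$, and let $b$ want $\beta$ with value $2$. Let $r_s=\{a,b\}$, $r_a=\{b\}$ and $r_b=\emptyset$. The mechanism $\tM$ gives each buyer her item for free if it is available, with one exception. When both buyers and both items are present, $b$ is offered $\beta$ at price $1$, and whatever she pays is handed to $a$. The report of $a$ is ignored, $b$ faces a posted price, and the revenue is $0$. Hence $\tM$ has all four properties. MetaMSN first selects $a$, who pays $-1$, and then $b$, who is now alone and pays $0$.
\end{proof}

Part (i) contradicts the claim that LOS-SN is IC~\cite[Theorem~4]{meta}. The same manipulation works if all of $P$ is selected at once, so it also refutes the IC claim for the variant MetaMSN-m~\cite[Theorem~6]{meta}.

\subsection{Method}

Suppose buyer $i$ receives $y\neq\zero$ in a call. Her \emph{threshold} in that call is
\[
\inf\{\,w(y) : w\in V_i,\ \text{and $i$ receives $y$ in this call if her report is replaced by $w$}\,\}.
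\]
Given $y$, it does not depend on her own report. \MS\ is Algorithm~\ref{alg} with two amendments.
\begin{description}
\item[(R1) The bundle cannot change.] A call also adds to $E$ every buyer whose bundle differs from the one she received in her first call.
\item[(R2) The price cannot fall.] In Line~\ref{ln:pay}, buyer $i$ pays the largest of her thresholds over all calls in which she took part.
\end{description}

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Let $\M$ be obtained by applying \MS\ to a classical mechanism $\tM$. Then $\M$ is IR and ND. If $\tM$ is IC and non-sensitive, then $\M$ is IC. In particular, the Claim holds for \MS.
\end{theorem}

\begin{proof}
For \textbf{IR}, a truthful buyer selected with bundle $y$ has all her thresholds at most $v_i(y)$, since $w=v_i$ occurs in each infimum. Unselected buyers have utility $0$.

For \textbf{IC}, fix a buyer $i$, the others' reports, and a deviation $(v_i',r_i')$. By IR we may assume that the deviation gives her positive utility. So she is selected, receives a bundle $y$, and pays some $q<v_i(y)$.

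Take any call of the deviating run in which $i$ takes part. By (R1) she receives $y$, and by (R2) her threshold is at most $q$. So some report $w$ with $w(y)<v_i(y)$ wins $y$ in this call. Then $v_i$ also wins in this call. Otherwise, with $p_w$ and $p_v$ her payments in $\tM$ under $w$ and $v_i$, IC of $\tM$ would give
\begin{equation}\label{eq:wmon}
w(y)-p_w\;\ge\;-p_v\;\ge\;v_i(y)-p_w ,
\end{equation}
a contradiction. By non-sensitivity, replacing $v_i'$ with $v_i$ changes no bundle in this call. It therefore does not change the threshold of $i$ either.

By induction on the steps, the truthful run now copies the deviating run, apart from other buyers' payments, until it selects $i$. Indeed, the calls return the same bundles. Line~\ref{ln:explore} does not read the neighbours of $i$, because $i\notin W\cup E$. Line~\ref{ln:select} picks either the same buyer or $i$, because $|r_i|\ge|r_i'|$. Hence the truthful run selects $i$ no later than the deviating run does. She receives $y$ and pays the maximum of an initial segment of the same thresholds, which is at most $q$.

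For \textbf{ND}, all thresholds are non-negative.
\end{proof}

\section{Auctions with Single-minded Buyers}\label{sec:single}

For single-minded buyers (R1) has no effect, so MetaMSN and \MS\ make the same calls and the same allocation. We now compare their payments. Call a mechanism, classical or over a network, \emph{standard} if it is IC and IR and has non-negative payments. The next lemma is well known~\cite{myerson}.

\begin{lemma}\label{lem:crit}
In a standard mechanism for single-minded buyers, losers pay $0$. A winner pays the infimum of her winning bids, with the others' reports and her own reported neighbours held fixed.
\end{lemma}

\begin{proof}
Regard the buyer's reported neighbours as her true ones. Losers pay $0$ by IR and non-negativity. By IC, all her winning bids pay the same amount $p$. By IR, no bid below $p$ wins. By IC, every bid above $p$ wins.
\end{proof}

\begin{theorem}\label{thm:exact}
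Let buyers be single-minded, and let $\tM$ be standard and non-sensitive. Then MetaMSN applied to $\tM$ is IC if and only if, for all reports, each selected buyer's price in her last call is at least her price in every earlier call. In that case it coincides with \MS\ and is also IR and ND.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:crit}, a winner's threshold in a call is her price in that call. So the condition says exactly that MetaMSN and \MS\ coincide, and Theorem~\ref{thm:main} shows that it is sufficient. Conversely, MetaMSN inherits IR and non-negative payments from $\tM$. If it is IC, then it and \MS\ are standard mechanisms with the same allocation rule. By Lemma~\ref{lem:crit} they have the same payments.
\end{proof}

\begin{corollary}\label{cor}
(i) The unamended MetaMSN applied to the second-price or the $(m+1)$-th price auction is IC, IR and ND.
(ii) For single-minded buyers, \MS\ applied to VCG or LOS is IC, IR and ND, and has the same allocation as Algorithm~\ref{alg}.
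\end{corollary}

\begin{proof}
(i) With $k$ items left, the price is the $(k+1)$-th highest bid in $A\setminus W$, or $0$ if there is none. New buyers cannot lower it. A selection removes one item and one of the top $k$ bids, which leaves it unchanged. So Theorem~\ref{thm:exact} applies. For the same reasons, a buyer outside the top $k$ never returns to it. (ii) This follows from Theorem~\ref{thm:main}, as (R1) has no effect.
\end{proof}

\section{Auctions with General Valuation Buyers}

Theorem~\ref{thm:main} allows arbitrary valuation domains, but there (R1) may alter the allocation. Some alteration is unavoidable.

\begin{proposition}\label{prop:general}
For general monotone valuations, there is a standard non-sensitive $\tM$ such that no payment rule makes the allocation rule of MetaMSN IC.
\end{proposition}

\begin{proof}
Use the items and network of Proposition~\ref{prop:false}(i). Let $\tM$ serve only $a$. It offers her $\alpha$ if $c$ is absent and $\beta$ if $c$ is present, at price $1$ and subject to availability. She takes the item if she reports a value of at least $1$ for it. This mechanism is standard and non-sensitive. Consider additive valuations $w$ and $v$ of $a$ with
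\[
w(\alpha)=1,\quad w(\beta)=2,\qquad v(\alpha)=0,\quad v(\beta)=3 .
\]
Under $w$ she wins the first call, $b$ is exhausted, $c$ joins, and she ends with $\beta$. Under $v$ the first call has no winner, and she gets nothing. As in~\eqref{eq:wmon}, any IC payments would force $w(\beta)\ge v(\beta)$, which is false.
\end{proof}

\section{Conclusion}

The preservation theorem of~\cite{meta} fails for MetaMSN, but it holds under the same hypotheses once a buyer's bundle is fixed and her price cannot fall. With these two rules, a truthful buyer retraces any deviation that gives her positive utility and is served no later. We have not repaired MetaMSN-m, which was meant to dispense with non-sensitivity, and we make no claim about the social welfare of \MS.

\end{document}
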